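# On Approximation Preserving Reductions near the Optimum: Exchange Rates for Weighted Max-Cut and Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous reduction between optimization problems turns small relative errors into small relative errors. We ask by what factor it must magnify them, and call the best factor near the optimum the *exchange rate* between the problems. Using the hardness of Unique Games, we show that every NP optimization problem approximable within ratio $r$ reduces to weighted Vertex Cover at any rate above $\ln r/\ln 2$, and to weighted Max-Cut at any rate above $\ln r/\ln(1/\alpha)$, where $\alpha$ is the Goemans–Williamson constant. One reduction serves all accuracies. Unless the polynomial hierarchy collapses, these rates are optimal for every source problem that is closed under weighted sums and has sharp approximation threshold $r$. Under both assumptions, the exchange rate from Vertex Cover to Max-Cut is $5.354\ldots$, and the rate in the other direction is exactly its reciprocal.

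## 1 Introduction

NP-hard optimization problems differ widely in how well they can be approximated. Orponen and Mannila [20] studied these differences through reductions that carry solutions back from the target problem to the source. Their *strict* reductions never increase the relative error, and their *continuous* reductions send small errors to small errors. They proved that the traveling salesperson problem is strictly complete for NP minimization, and regarded this as an explanation of its unapproximability.

Between the two notions lies a quantity. Suppose that a reduction turns every solution of sufficiently small error $e$ into one of error at most $\beta e$. How small can $\beta$ be for a given pair of problems? Two things are unclear at the outset. A hardness threshold such as 2 for Vertex Cover concerns poor solutions, so it need not govern excellent ones. And a hardness proof need only decide satisfiability, whereas a reduction has to recover a solution.

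Earlier work on APX, the class of problems with constant-ratio approximations, is content with some constant. Crescenzi and Panconesi [6] gave an artificial complete problem, and Papadimitriou and Yannakakis [21] introduced reductions with linear error bounds. Khanna, Motwani, Sudan and Vazirani [13] used the PCP theorem to obtain such reductions from all polynomially bounded problems in APX to maximum satisfiability. Completeness for the whole class was obtained with reductions that depend on the desired accuracy [5, 7, 13]. Crescenzi, Kann, Silvestri and Trevisan [5] showed that this dependence is necessary for polynomially bounded targets, unless $P^{NP}=P^{NP[\log n]}$; our targets therefore have binary weights. We know of no earlier determination of the best constant between two different APX-complete problems.

Section 2 defines the exchange rate and states the hardness results we use, which rest on Unique Games. In Section 3 we derive from them reductions to Max-Cut and Vertex Cover whose rate approaches the quotient of the logarithms of the two approximation ratios. As in [7, 13], we combine gap instances for a sequence of cost thresholds. The new step is to place all these instances on one vertex set. A proof system of negligible weight can then force a nearly optimal solution to reveal a solution of the source problem, without diluting the gap. The hardness results are used as black boxes, and need not preserve witnesses.

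In Section 4 we prove the matching lower bound, for sources closed under weighted sums that have a sharp threshold, assuming that the polynomial hierarchy does not collapse. The argument refines the connection between approximation and bounded queries developed in [3, 5].

## 2 Errors, rates, and thresholds

We consider NP minimization and maximization problems with nonnegative integer costs, written in binary. Rational weights are understood to be scaled to integers. The *error* of a solution $\sigma$ of cost $c(\sigma)$, in an instance with optimal cost $c^*$, is

$$\mu(\sigma)=\max\{c(\sigma)/c^*,\ c^*/c(\sigma)\}-1 .$$

We read $0/0$ as 1 and any other quotient by zero as $\infty$. In both directions of optimization, $\mu(\sigma)\ge |c(\sigma)-c^*|/c^*$. An *$r$-approximation* is a polynomial time algorithm whose solutions have error at most $r-1$.

A *reduction* from $\Pi$ to $\Gamma$ is a pair $(f,g)$ of polynomial time functions. The first maps instances $x$ of $\Pi$ to instances of $\Gamma$. The second maps $x$ and a solution $t$ of $f(x)$ to a solution of $x$. The reduction has *rate* $\beta$ if there is a constant $\eta>0$ such that, for all $x$ and $t$,

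$$\mu(t)\le\eta\quad\text{implies}\quad \mu(g(x,t))\le\beta\,\mu(t).$$

Such a reduction preserves optimal solutions and is continuous in the sense of [20]. The *exchange rate* $\mathrm{ex}(\Pi\to\Gamma)$ is the infimum of the rates of all reductions. Rates multiply under composition.

Our targets are the following two problems.

**Max-Cut (MC)**

*Instance:* A graph with nonnegative weights on the edges.

*Objective:* Find a vertex set that maximizes the weight of the edges with exactly one end in it.

**Vertex Cover (VC)**

*Instance:* A graph with nonnegative weights on the vertices.

*Objective:* Find a vertex set of minimum weight that meets every edge.

VC has a 2-approximation. MC has an $r$-approximation for every $r>1/\alpha$, where $\alpha=0.87856\ldots$ [10, 16]. We use the matching hardness results in the following form.

**Fact 2.1** *There are constants $1/2<a_0<b_0<1$ with $a_0/b_0=\alpha$ such that, for every $\epsilon>0$, a Boolean formula $\varphi$ can be mapped in polynomial time to each of the following.*

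*(i) An edge-weighted graph of total weight 1, whose maximum cut is at least $b_0-\epsilon$ if $\varphi$ is satisfiable, and at most $a_0+\epsilon$ otherwise.*

*(ii) A vertex-weighted graph of total weight 1, whose heaviest independent set weighs at least $1/2-\epsilon$ if $\varphi$ is satisfiable, and at most $\epsilon$ otherwise.*

Part (i) follows from the Unique Games Conjecture by [14, 17], and part (ii) by [15]. A proof of the conjecture appeared in a recent preprint [19]. We use only the statement of Fact 2.1, and say so wherever we do.

A problem has *gap* $\rho>1$ if a formula $\varphi$ can be mapped in polynomial time to an instance and a rational $\theta>0$ such that:

- for minimization, $c^*\le\theta$ if $\varphi$ is satisfiable, and $c^*\ge\rho\theta$ otherwise;
- for maximization, $c^*\ge\rho\theta$ if $\varphi$ is satisfiable, and $c^*\le\theta$ otherwise.

It has *sharp threshold* $\tau>1$ if it has an $r$-approximation for every $r>\tau$ and gap $\rho$ for every $\rho\in(1,\tau)$. By Fact 2.1, our targets have sharp thresholds

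$$\tau_{\rm MC}=1/\alpha,\qquad \tau_{\rm VC}=2 .$$

Weighted Max-E3SAT has sharp threshold $8/7$ [11].

## 3 Reductions to Max-Cut and Vertex Cover

**Theorem 3.1** *Assume Fact 2.1, and let $\Gamma$ be MC or VC. If an NP optimization problem $\Pi$ has an $r$-approximation, where $r>1$, then*

$$\mathrm{ex}(\Pi\to\Gamma)\le\frac{\ln r}{\ln\tau_\Gamma}.$$

The reduction has two parts. A heavy part, built from gap instances, rewards the leading digits of the quality of a solution of $\Pi$. A light part holds that solution, rewards the remaining digits, and checks that the heavy part collects no more than the solution justifies.

We treat the two targets together with the following notation. Here $X$ and $Y$ are vertex sets, and $\nu$ is a probability measure on the vertices.

| | MC | VC |
|---|---|---|
| admissible $X$ | any set | an independent set |
| $\mathrm{val}(X)$ | weight of its cut | its weight |
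| cost of $X$ | $\mathrm{val}(X)$ | $1-\mathrm{val}(X)$ |
| $d(X,Y)$ | $\nu(X\triangle Y)$ | $\nu(X\setminus Y)$ |
| $u(p)$, for $0\le p\le1$ | $a_0+(b_0-a_0)p$ | $1-p/2$ |
| $\Delta$ | $b_0-a_0$ | $1/2$ |

The heavy part is supplied by the next lemma. It is essential that $d_0$ does not depend on $N$.

**Lemma 3.2** *Assume Fact 2.1. For each target and each rational $\delta\in(0,1/20)$ there is a $d_0\in(0,1]$ such that, for every fixed $N$, the following can be done in polynomial time. The input consists of formulas $\varphi_1,\dots,\varphi_N$, of which exactly the first $J$ are satisfiable, for an unknown $J\ge 0$. The output consists of a graph of total weight 1, a measure $\nu$, and circuits recognizing families $\mathcal Y_0,\dots,\mathcal Y_N$ of admissible sets. Some $Y^*\in\mathcal Y_J$ has these properties:*

*(a) the cost of $Y^*$ is at most $u(J/N)+\delta$;*

*(b) $\mathrm{val}(X)\le\mathrm{val}(Y^*)+1/N$ for every admissible $X$;*

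*(c) if $j<J$, $Y\in\mathcal Y_j$, and $X$ is admissible with $d(X,Y)\le d_0$, then*

$$\mathrm{val}(X)\le \mathrm{val}(Y^*)-(1-\delta)\Delta\,(J-j)/N .$$

*Proof for MC.* Apply Fact 2.1(i) to $\varphi_k$, obtaining a graph $G_k$ on a vertex set $V_k$. Its maximum cut is at least $b$ if $k\le J$, and at most $a$ otherwise. Here $a$ and $b$ are rationals as close to $a_0$ and $b_0$ as we please.

Run the approximation algorithm on $G_k$. If it finds a cut heavier than $a$, then $\varphi_k$ is satisfiable, and we replace $G_k$ by one edge of weight $b$ and a loop of weight $1-b$. Otherwise the maximum cut is at most $a/\alpha'$, with $\alpha'$ as close to $\alpha$ as we please. Since $a_0/\alpha=b_0$, we may thus assume that

- every maximum cut is at most $b_0+\delta$;
- $a\le a_0+\delta$ and $b-a\ge(1-\delta/2)\Delta$.

Let $\nu_k$ be the distribution of a random end of a random edge of $G_k$, and let $\nu$ be the product measure on $V_1\times\dots\times V_N$. A random *edge in direction $k$* has a random edge of $G_k$ in coordinate $k$. In each other coordinate $i$, its two ends share a value drawn independently from $\nu_i$. Let $\mathrm{val}_k(X)$ be the probability that $X$ cuts this edge. Our graph gives each direction weight $1/N$, so that $\mathrm{val}$ is the average of the $\mathrm{val}_k$. Put

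$$\mathcal Y_j=\{Y:\ \mathrm{val}_k(Y)\le a\ \text{ for all }k>j\}.$$

By fixing the other coordinates, we see that $\mathrm{val}_k(X)$ never exceeds the maximum cut of $G_k$. All these maxima are attained at once: if $y_k:V_k\to\{0,1\}$ is an optimal cut, take the set $Y^*$ with indicator

$$y_1(v_1)\oplus\dots\oplus y_N(v_N).$$

Indeed, along each line in direction $k$ this indicator is $y_k$ or its complement. Hence $Y^*\in\mathcal Y_J$, and (a) and (b) hold.

Both ends of an edge in direction $k$ have distribution $\nu$, so $\mathrm{val}_k(X)\le\mathrm{val}_k(Y)+2d(X,Y)$. Take $d_0=\delta\Delta/4$. In the situation of (c), each direction $k$ with $j<k\le J$ satisfies

$$\mathrm{val}_k(Y^*)-\mathrm{val}_k(X)\ge b-a-2d_0\ge(1-\delta)\Delta .$$

In the other directions the difference is nonnegative. This proves (c).

*Proof for VC.* Put $\omega=\delta/4$ and $d_0=\omega^2/2$, and choose $\epsilon>0$ with $(N+1)\epsilon\le\omega/(2N)$.

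We first arrange that $G_k$, with vertex weights $\nu_k$ of total 1, has the gap of Fact 2.1(ii) for this $\epsilon$ and also the following property:

$(*)$ there is a random pair of adjacent vertices, each of which has distribution $\nu_k$.

To do this, start with parameter $\epsilon/3$, and take a half-integral optimum of the linear programming relaxation of VC [18]. Let $W_0$ and $W_1$ be the vertices of values 0 and 1. The set $W_0$ is independent. Comparison with the all-halves solution shows that $W_1$ weighs no more than $W_0$.

If $W_0$ weighs more than $\epsilon/3$, then $\varphi_k$ is satisfiable, and we use a single edge with ends of equal weight. Otherwise we delete $W_0\cup W_1$ and normalize; the gap then holds with parameter $\epsilon$. The all-halves solution is optimal on what remains. By complementary slackness, an optimal dual solution saturates every vertex, which gives $(*)$.

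Let $G_0$ be a single edge with ends of equal weight. Our graph has the vertices $(v,i)$, where $v\in V_0\times\dots\times V_N$ and $0\le i\le N$. The vertices with a given $i$ form *slice $i$*. Slice 0 has weight $\omega$, and each other slice has weight $(1-\omega)/N$. Within a slice, weight is distributed according to the product of the $\nu_k$, and *density* refers to this product measure. Let $\nu$ be the resulting vertex weights.

Join $(v,i)$ to $(v',i')$ when $v_k$ is adjacent to $v'_k$ for every $k\ge\max\{i,i'\}$. The family $\mathcal Y_j$ consists of the independent sets

$$\{(v,i):\ i\le j,\ v_j\in I\},\qquad I\text{ independent in }G_j .$$

Let $Y^*\in\mathcal Y_J$ come from a heaviest $I$, and write $m_j=\big(\omega+(1-\omega)j/N\big)/2$. Then $\mathrm{val}(Y^*)\ge m_J-\epsilon$, which gives (a).

Now let $X$ be independent. Applying $(*)$ independently in each coordinate shows that $X$ has density at most $1/2$ in every slice.

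In a slice $i>J$, its density is at most $N\epsilon$. This follows by induction from a fact about the categorical product $G\times H$: the weight of an independent set $S$ is at most the sum of the maximum weights of independent sets in $G$ and $H$. To see this, split $S$ as in [23]. Call $(v,w)\in S$ *lonely* if there is no $(v',w)\in S$ with $v'$ adjacent to $v$. For fixed $w$, the lonely elements give an independent set in $G$. For fixed $v$, the other elements give an independent set in $H$.

It follows that $\mathrm{val}(X)\le m_J+N\epsilon$, and (b) holds. In the situation of (c), we claim that

$$\mathrm{val}(X)\le m_j+\omega(J-j)/N+N\epsilon. \tag{1}$$

If $X$ has density at most $\omega$ in all slices above $j$, this is immediate from the preceding bounds.

Otherwise $X$ has density greater than $\omega$ in some slice $i>j$. By $(*)$, the neighbors of this part of $X$ have density greater than $\omega$ in slice 0. Whether a vertex is such a neighbor depends only on its coordinates $i,\dots,N$, whereas membership in $Y$ depends only on coordinate $j$. Hence $X\cap Y$ has density at most $(1-\omega)/2$ in slice 0, and

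$$\mathrm{val}(X)=\nu(X\cap Y)+d(X,Y)\le m_j-\omega^2/2+d_0=m_j .$$

This proves (1). Therefore

$$\mathrm{val}(Y^*)-\mathrm{val}(X)\ge\frac{(1-3\omega)(J-j)}{2N}-(N+1)\epsilon\ge\frac{(1-\delta)(J-j)}{2N}.\qquad\square$$

For the light part we use the PCP theorem in the form of an *assignment tester* [8]. There are constants $q$ and $\epsilon_0>0$ for which a circuit can be transformed in polynomial time into a list of Boolean constraints. Each constraint involves at most $q$ variables, among the inputs of the circuit and some auxiliary variables. Every accepted input extends to an assignment satisfying all the constraints. If an input has relative Hamming distance at least $\zeta$ from every accepted input, then each extension violates at least a fraction $\epsilon_0\zeta$ of them.

The next lemma attaches a separate tester to each bit, as Ben-Sasson et al. did for relaxed locally decodable codes [1].

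**Lemma 3.3** *There is a constant $K$ with the following property. Suppose we are given a circuit recognizing the "valid" strings $z$, circuits computing bits $h_1(z),\dots,h_m(z)$, and positive rationals $w_i$ and $W$ with $\sum_i w_i\le W$. In polynomial time we can construct weighted constraints of arity at most $q$ and total weight at most $KW$, with distinguished variables $\hat h_1,\dots,\hat h_m$, such that:*

*(i) for every valid $z$, some assignment with all $\hat h_i=h_i(z)$ satisfies every constraint;*

*(ii) given any assignment, a polynomial time decoder either fails, in which case the violated weight is at least $W$, or returns a valid $z$, in which case the violated weight is at least $\sum_{i:\hat h_i\ne h_i(z)}w_i$.*

*Proof.* Fix a binary code that can be encoded in polynomial time and uniquely decoded in polynomial time up to a constant relative distance $\zeta>0$ [22]. Introduce variables $U$ for a codeword.

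One tester, of total weight $W/(\epsilon_0\zeta)$, checks that $U$ encodes a valid string. For each $i$, another tester, of total weight $2w_i/(\epsilon_0\zeta)$, has as its input $U$ followed by $|U|$ occurrences of $\hat h_i$. It checks that $U$ encodes a valid $z$ and that the remaining bits all equal $h_i(z)$. The auxiliary variables of different testers are disjoint. Part (i) is clear.

The decoder looks for a valid $z$ whose codeword is within distance $\zeta$ of $U$. If there is none, the first tester loses weight at least $W$.

Suppose that $z$ is found and $\hat h_i\ne h_i(z)$. An input accepted by the $i$th circuit either has the opposite bit throughout its second half, or has a different codeword in its first half. In both cases it is at distance at least $\zeta/2$ from the given input. So this tester loses weight at least $w_i$. □

We also need to express constraints in the target problems. Take a graph from Lemma 3.2, and let $\Psi$ be a system of weighted constraints of arity at most $q$ and total weight $W$. Its variables include the indicator variables $X_v$ of an admissible set $X$. For VC, we require that $X_v$ occur only in constraints $X_v\le y$, where $y$ is not an indicator variable. The *score* of an assignment is $\mathrm{val}(X)$ minus the violated weight. Let $S^*$ be the maximum score.

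**Lemma 3.4** *There is a constant $K'$ such that the graph can be extended in polynomial time, adding weight at most $K'W$, to an instance of the target with the following property. From every solution $t$ we can compute an assignment whose score is at least $S^*-|c(t)-c^*|$.*

*Proof.* For MC, add a reference vertex, and let a variable be 1 when its vertex is on the other side of the cut from the reference. The indicator of a conjunction of literals $\ell_1,\dots,\ell_k$ is

$$\max_{y\in\{0,1\}}\ y\,(\ell_1+\dots+\ell_k-k+1).$$

Summing over satisfying patterns expresses each constraint as the maximum of a quadratic polynomial over private variables.

Up to a constant, such a polynomial is a nonnegative combination of indicators that two vertices are on different sides, and indicators that they are on the same side. The former are edges. The latter are, up to a constant, the best cuts of paths of length two through private vertices. Thus the heaviest cut consistent with an assignment equals its score plus a fixed constant.

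For VC, use the construction of [9]. Add one vertex for each constraint and each of its satisfying patterns, with the weight of the constraint. Join two new vertices if their patterns conflict. Join an old vertex $v$ to the patterns in which $X_v=0$.

Each assignment gives an independent set of weight $W$ plus its score. Conversely, an independent set determines $X$, and determines consistent values for the other variables in its chosen patterns. Every chosen constraint is then satisfied; for $X_v\le y$, either $v\notin X$ or $y=1$. So the set weighs at most $W$ plus the score of this assignment. Passing to complements proves the claim. □

*Proof of Theorem 3.1.* Fix a rational $\gamma>0$ with $r^\gamma<\tau_\Gamma$, and a rational $\delta\in(0,1/20)$. We construct a reduction of rate $1/((1-14\delta)\gamma)$, which suffices.

*Positions.* Given an instance of $\Pi$, compute an $r$-approximate solution $\sigma_0$. If its cost is zero, then it is optimal and there is nothing to do. Otherwise consider only solutions $\sigma$ at least as good as $\sigma_0$. Let $Q(\sigma)\in[1,r]$ be the factor by which $\sigma$ improves on $\sigma_0$. Define

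$$P(\sigma)=\begin{cases}A\,(Q(\sigma)^\gamma-1)&\text{for MC},\\ 2\,(1-Q(\sigma)^{-\gamma})&\text{for VC}.\end{cases}$$

Here $A$ is a rational with $A\ge a_0/\Delta$ and $A(r^\gamma-1)<1$. It exists because $a_0/\Delta=1/(\tau_{\rm MC}-1)$. In both cases $0\le P<1$.

Let $\sigma^*$ be optimal, and mark the quantities belonging to it with a star. We have $u(P^*)\le\Delta A(Q^*)^\gamma$ for MC, and $u(P^*)=(Q^*)^{-\gamma}$ for VC. Since $Q^*/Q=1+\mu(\sigma)$, both cases give

$$\frac{\Delta\,(P^*-P)}{u(P^*)}\ \ge\ 1-(1+\mu(\sigma))^{-\gamma}. \tag{2}$$

Let $p(\sigma)$ be $P(\sigma)$ rounded down to $B$ binary digits. This is computable in polynomial time, because $\gamma$ is rational. Costs are integers of polynomial length, so a polynomial $B$ ensures that $2^{-B}\le\delta$ and

$$p^*-p\ge(1-\delta)(P^*-P). \tag{3}$$

*The instance.* Take $d_0$ from Lemma 3.2, and choose, in this order:

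- a rational $\lambda>0$ with $K'(2K+2)\lambda\le\delta$;
- a power of two $N$ with $1/N\le\min\{\delta,\lambda d_0/4\}$;
- a rational $\kappa$ with $(1-2\delta)\Delta/N\le\kappa\le(1-\delta)\Delta/N$.

Then $\kappa\le 1/N\le\lambda$. We may assume $2^B>N$. Write

$$Np(\sigma)=j(\sigma)+F(\sigma),\qquad F(\sigma)=\sum_i 2^{-i}F_i(\sigma),$$

where $j(\sigma)$ is an integer and $F_1,F_2,\dots$ are the remaining binary digits. Let $C=\sum_i2^{-i}<1$, summed over the same indices.

Let $\varphi_k$ express that some solution has $j(\sigma)\ge k$, and apply Lemma 3.2. Thus $J=j(\sigma^*)$. Call a pair $(\sigma,Y)$ *valid* if $\sigma$ is a solution at least as good as $\sigma_0$ and $Y\in\mathcal Y_{j(\sigma)}$.

Apply Lemma 3.3 to the valid pairs, with $W=2\lambda$. The bits are the indicators $Y_v$, with weights $\lambda\nu(v)$, and the digits $F_i$, with weights $\kappa2^{-i}$. Form $\Psi$ by adding two kinds of constraints to the resulting system:

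- for each vertex $v$, the constraint $X_v=\hat Y_v$ (for MC) or $X_v\le\hat Y_v$ (for VC), of weight $\lambda\nu(v)$;
- for each $i$, the constraint $\hat F_i=1$, of weight $\kappa2^{-i}$.

The total weight of $\Psi$ is at most $(2K+2)\lambda$. Let $f$ output the instance given by Lemma 3.4. The map $g$ extracts an assignment and runs the decoder. It returns $\sigma$ if the decoder returns $(\sigma,Y)$, and $\sigma_0$ if the decoder fails.

By Lemma 3.2(a) and (b), the optimal cost $c^*$ of the new instance is at most $u(J/N)+3\delta$. Since $|J/N-P^*|\le2\delta$ and $1/2\le u\le1$, we get

$$c^*\le u(P^*)+5\delta\le(1+10\delta)\,u(P^*)\le2. \tag{4}$$

*The error.* For every admissible $X$ and valid $(\sigma,Y)$, Lemma 3.3(i) gives an assignment of score

$$\mathrm{val}(X)-\lambda\,d(X,Y)-\kappa\,(C-F(\sigma)). \tag{5}$$

Conversely, an assignment that decodes to $(\sigma,Y)$ has score at most (5). Indeed, whatever it saves on the added constraints by misreporting a bit, it loses again by Lemma 3.3(ii).

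Taking $X=Y=Y^*$ and $\sigma=\sigma^*$ in (5) gives

$$S^*\ge\mathrm{val}(Y^*)-\kappa(C-F^*).$$

Now let $t$ be any solution of the new instance, and let $D$ be the amount by which the score of its assignment falls short of $S^*$. By Lemma 3.4, $\mu(t)\ge D/c^*$. There are three cases.

1. The decoder fails, or $d(X,Y)>d_0$. By Lemma 3.2(b), the score is at most $\mathrm{val}(Y^*)+1/N-\lambda d_0$. Hence $D\ge\lambda d_0-2/N\ge\lambda d_0/2$, and (4) gives $\mu(t)\ge\lambda d_0/4$.

2. We have $d(X,Y)\le d_0$ and $j(\sigma)<J$. Lemma 3.2(c) and (5) give
$$D\ge\kappa\,(J-j(\sigma)+F^*-F(\sigma))=\kappa N(p^*-p).$$

3. We have $d(X,Y)\le d_0$ and $j(\sigma)=J$. Then $(\sigma^*,Y)$ is also valid. Using it in (5) with the same $X$ gives $D\ge\kappa(F^*-F(\sigma))=\kappa N(p^*-p)$ again.

If $\mu(t)<\lambda d_0/4$, the first case is excluded. Then (2), (3) and (4) yield

$$\mu(t)\ \ge\ (1-13\delta)\left(1-(1+\mu(\sigma))^{-\gamma}\right).$$

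The function $e\mapsto1-(1+e)^{-\gamma}$ is increasing, vanishes at zero, and has derivative $\gamma$ there. So for all $\mu(t)$ below a suitable constant $\eta$,

$$\mu(\sigma)\le\frac{\mu(t)}{(1-14\delta)\gamma}.\qquad\square$$

Since $g$ never does worse than $\sigma_0$, this one reduction is both bounded and continuous in the sense of [20]. When $r<\tau_\Gamma$, it can be made strict on all solutions of error at most $\eta$.

## 4 A lower bound on the rate

Call a problem *additive* if instances $x_1,\dots,x_M$ and positive integers $w_1,\dots,w_M$ can be combined in polynomial time into an instance with two properties:

- its optimal cost is $\sum_k w_kc^*(x_k)$;
- from each of its solutions $\sigma$ we can compute solutions $\sigma_k$ of the $x_k$ such that $\sum_k w_kc(\sigma_k)$ is at least as good as $c(\sigma)$.

MC, VC and weighted Max-E3SAT are additive by scaled disjoint union. So is the metric traveling salesperson problem: scale the instances, identify one city from each, and measure distances between different parts through that city.

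We use the Boolean hierarchy [2]. A language belongs to $BH_M$ if there are NP sets $L_1\supseteq\dots\supseteq L_M$ such that a string is in the language exactly when it lies in an odd number of them. Kadin [12] proved that if $BH_M=BH_{M-1}$ for some $M\ge2$, then the polynomial hierarchy collapses.

**Theorem 4.1** *Let $\Pi$ be additive with sharp threshold $\tau$. Let $\Gamma$ be any NP optimization problem that has an $r'$-approximation for every $r'>\tau'$, where $\tau'>1$. Unless the polynomial hierarchy collapses,*

$$\mathrm{ex}(\Pi\to\Gamma)\ge\frac{\ln\tau}{\ln\tau'}.$$

*Proof.* Suppose that $(f,g)$ has rate $\beta<\ln\tau/\ln\tau'$. Choose rationals $\beta_1>\beta$, $r'>\tau'$ and $\rho\in(1,\tau)$ so that

$$\beta_1\,\frac{\ln r'}{\ln\tau}\cdot\frac{\tau-1}{\rho-1}<1. \tag{6}$$

For a rational $\xi>1$, let $M$ be the least integer with $r:=\xi^M>\tau$, and put

$$e_0=\Big(1-\frac1\xi\Big)\frac{\rho-1}{r-1},\qquad \eta=\frac{e_0}{\beta_1},\qquad M'=\left\lfloor\frac{\ln r'}{\ln(1+\eta)}\right\rfloor .$$

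As $\xi\to1$, we have $\eta\to0$ and $M\to\infty$, and $M'/M$ tends to the left side of (6). Fix $\xi$ so that $M'+1<M$ and the rate guarantee applies to errors up to $\eta$. We show that $BH_M\subseteq BH_{M'+1}$.

Let $L_1\supseteq\dots\supseteq L_M$ be NP sets, and let a string $z$ lie in exactly the first $J$ of them. We must determine the parity of $J$.

*Encoding $J$ in an instance of $\Pi$.* For each $k$, reduce the question whether $z\in L_k$ to an instance $x_k$ with gap $\rho$. Measure its costs in units of its number $\theta$. Say that a solution *settles* $x_k$ if its cost is below $\rho$ (for minimization) or above 1 (for maximization). This is possible exactly when $k\le J$.

Run an $r$-approximation on each $x_k$. For minimization, discard $x_k$ if the cost found exceeds $r$, which implies $k>J$. For maximization, discard $x_k$ if the solution found settles it, and record it as settled. Every remaining instance has optimal cost at most $r$. If none remains, $J$ is known.

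Combine the remaining instances into an instance $x$, using weights proportional to

$$w_k=\begin{cases}\xi^{M-k+1}-\xi^{M-k}&\text{for minimization},\\ \xi^k-\xi^{k-1}&\text{for maximization}.\end{cases}$$

The optimal cost of $x$ is then at most

$$\sum_{k\le J}w_k+r\sum_{k>J}w_k=(r-1)\,\xi^{M-J}\qquad\text{or}\qquad r\sum_{k\le J}w_k+\sum_{k>J}w_k=(r-1)\,\xi^{J},$$

respectively.

Define the *level* of a solution of $x$ as the largest index of an instance that is recorded as settled or is settled by the corresponding part of the solution. If there is none, the level is 0. The level is computable in polynomial time and never exceeds $J$.

If the level is less than $J$, then $x_J$ was not discarded, and the solution misses the optimum by at least $(\rho-1)w_J$. By the bounds just given, its error is at least $e_0$. Hence every solution of error less than $e_0$ has level $J$.

*Recovering the parity from $f(x)$.* Compute an $r'$-approximate solution $t_0$ of $f(x)$. If its cost is zero, it is optimal, and $g$ reveals $J$.

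Otherwise, a solution that improves on $t_0$ by a factor $Q\in[1,r']$ is placed in *bucket* $\lfloor\ln Q/\ln(1+\eta)\rfloor$. The buckets are numbered $0,\dots,M'$. Define the *color* of $t$ as the parity of the level of $g(x,t)$. Every solution in the highest nonempty bucket has error less than $\eta$. Its image has error at most $\beta\eta<e_0$, so its color is the parity of $J$.

We finish with the usual count of mind changes. Let $m$ be the largest number for which there are solutions $t_0,t_1,\dots,t_m$ in strictly increasing buckets and with alternating colors. Then $m\le M'$. The last member of a longest such sequence has the parity of $J$ as its color. Otherwise it would lie below the highest nonempty bucket, and we could append an optimal solution.

Thus $J\equiv\chi+m\pmod 2$, where $\chi\in\{0,1\}$ is the color of $t_0$. The conditions $\chi+m\ge k$, for $1\le k\le M'+1$, define nested NP sets. (On inputs where $J$ was found directly, let the first condition say that $J$ is odd, and let the others be false.) Hence $BH_M\subseteq BH_{M'+1}\subseteq BH_{M-1}$, and the polynomial hierarchy collapses. □

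The proof uses the reduction at only one accuracy $\eta$. The bound therefore also holds for reductions that may depend on the accuracy, such as the AP-reductions of [5].

**Corollary 4.2** *Assume Fact 2.1, and suppose that the polynomial hierarchy does not collapse. If $\Pi$ is additive with sharp threshold $\tau$, and $\Gamma$ is MC or VC, then*

$$\mathrm{ex}(\Pi\to\Gamma)=\frac{\ln\tau}{\ln\tau_\Gamma}.$$

*In particular,*

$$\mathrm{ex}(\mathrm{VC}\to\mathrm{MC})=\frac{\ln2}{\ln(1/\alpha)}=5.354\ldots,\qquad \mathrm{ex}(\mathrm{MC}\to\mathrm{VC})=\frac{\ln(1/\alpha)}{\ln2}=0.186\ldots,$$

*and the exchange rate from weighted Max-E3SAT to MC is $\ln(8/7)/\ln(1/\alpha)=1.031\ldots$.*

*Proof.* Apply Theorem 3.1 for every $r>\tau$, and Theorem 4.1 with $\tau'=\tau_\Gamma$. □

## 5 Concluding remarks

Under the assumptions of Corollary 4.2, the logarithm of the threshold acts as a unit in which small errors are measured. Expressed in these units, errors pass between Max-Cut and Vertex Cover with arbitrarily little loss in either direction, and no reduction between them gains a constant factor. Thus the thresholds, which are defined by what polynomial time algorithms can reach, also govern solutions far better than such algorithms can guarantee.

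Our guarantees concern errors below a constant $\eta$, which is very small and shrinks as the rate approaches its limit. We have not shown that every problem approximable within a ratio below $\tau_\Gamma$ reduces to $\Gamma$ strictly on all solutions. That would require recovering witnesses from poor solutions, which Fact 2.1 does not promise.

The metric traveling salesperson problem is covered only as a source. Given Fact 2.1, the algorithm of Christofides [4] bounds its exchange rate to Vertex Cover by $\log_2(3/2)<0.585$. If it has a sharp threshold $\tau$ and the polynomial hierarchy does not collapse, the rate is exactly $\log_2\tau$. Whether it obeys the same law as a target is open. Our method would need an analogue of Lemma 3.2, in which many gap instances share the same cities.
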